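# Differentially private estimation of vector-valued degenerate U statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to powers of $\log n$, the minimax error of privately estimating the mean of a bounded degenerate kernel with values in $\mathbb R^d$. For degree $k$, order of degeneracy $r$, and $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $0\le\delta\le n^{-5}$, the error is the minimum of $1$ and
$$\Big(\frac kn\Big)^{r/2}+\frac{k\sqrt{d\ell}}{n\epsilon}\Big(\sqrt{\frac kn}+\frac{k\ell}{n\epsilon}\Big)^{r-1},\qquad \ell=\min\{d,\log(1/\delta)\}.$$
The estimator of Chaudhuri, Loh, Pandey and Sarkar addresses the case $d=1$, $r=2$, $\delta=0$. Our result shows that the dimension costs a factor $d^r$ under pure privacy, but only $\sqrt d$ under approximate privacy. As a consequence, nearly $n^{r+1}$ degenerate statistics can be estimated together, whereas the Gaussian mechanism and composition of scalar estimators stop at $n^2$. For $r=2$, a simple correction of the U statistic is within a factor $O(\sqrt{\log n})$ of our lower bound. A second algorithm adapts to $r$ and allows unbounded kernels.

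**Keywords:** U statistics, private estimation, degenerate kernel, high dimensions, smoothed sensitivity, fingerprinting

## 1. Introduction

A U statistic averages a kernel $h$ over all $k$-subsets of an i.i.d. sample, giving an unbiased estimate of $\theta=\mathbb E\,h(X_1,\dots,X_k)$ (Hoeffding, 1948). Many useful kernels are degenerate, meaning that conditioning on one argument does not change the mean. Examples include goodness-of-fit statistics under the null and subgraph densities in homogeneous geometric graphs. These statistics converge at rate $1/n$ or faster, so noise calibrated to their global sensitivity is not negligible.

Chaudhuri et al. (2024a, Theorem 17) gave an estimator for bounded, scalar, degenerate kernels whose private error decays as $n^{-3/2}$. The published version of their work (Chaudhuri et al., 2024b) improves the dependence on $\epsilon$, with leading terms $\tilde O\big(k^{3/2}/(n^{3/2}\epsilon)+k^2/(n\epsilon)^2\big)$, and offers a lower bound as evidence of near optimality. Pandey et al. (2026) construct private confidence intervals for degenerate kernels, again in the scalar case.

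Existing tools for vectors address different settings. The black-box method of Linder et al. (2025) was extended to $\mathbb R^d$ by Afzali et al. (2026), but its error is governed by the deletion of roughly $d^{2.5}/\epsilon$ observations. Aden-Ali et al. (2026) privately sum vectors over the edges of a graph, exploiting bounded degree. For a degenerate kernel every subset contributes, and the gain must come from cancellation.

This leaves two questions:

1. How accurately can a $d$-dimensional degenerate U statistic be estimated privately, and does higher-order degeneracy help?

2. Are the private error terms of Chaudhuri et al. necessary when the data are i.i.d. and the kernel is exactly degenerate?

We answer both, up to logarithmic factors. For a first comparison, fix $k$ and $\epsilon$, take $\delta=n^{-5}$ and $\|h\|_2\le1$, and ignore logarithms. The Gaussian mechanism has private error $\sqrt d/n$. Running the estimator of Chaudhuri et al. (2024b) on each coordinate, with advanced composition, gives the bound $\sqrt d/n^{3/2}+d/n^2$ when every coordinate of $h$ is $O(d^{-1/2})$. Both bounds are trivial at $d=n^2$. We obtain $\sqrt d/n^{3/2}$ for every $d$, and $\sqrt d/n^{(r+1)/2}$ under degeneracy of order $r$. Our lower bound shows that every term in the rate is needed.

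Section 2 fixes notation and recalls the privacy tools we use. Section 3 states the minimax theorem, and Section 4 gives the two algorithms behind its upper bound. Section 5 contains applications, and Section 6 lists what remains open. The lower bound is proved in Appendix A.2.

## 2. Background and problem setup

Let $2\le k\le n/2$, let $X_1,\dots,X_n$ be i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X$, and let $h:\mathcal X^k\to\mathbb R^d$ be a known symmetric kernel with mean $\theta$. Write $\mathcal I_{n,k}$ for the family of $k$-subsets of $[n]$, and
$$U_n=\binom nk^{-1}\sum_{S\in\mathcal I_{n,k}}h(X_S).$$
The norm $\|\cdot\|$ is Euclidean. We put $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$ and $\sigma_p=\|h(X_1,\dots,X_k)-\theta\|_{L^p}$. Constants in $O(\cdot)$ are universal unless a subscript indicates otherwise.

We use the Marcinkiewicz–Zygmund inequality in the following form, which comes from symmetrization and the Khintchine–Kahane inequality. For i.i.d. centered vectors $Y_i$ and $p\ge2$,
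$$\Big\|\frac1N\sum_{i=1}^NY_i\Big\|_{L^p}\le2\sqrt{p/N}\,\|Y_1\|_{L^p}.\tag{1}$$

### 2.1. Classes of U statistics

**Definition 1** *For $1\le r\le k$, the kernel is degenerate of order $r$ under $\mathcal D$ if $\mathbb E[h(X_1,\dots,X_k)\mid X_1,\dots,X_{r-1}]=\theta$ almost surely.*

These classes are nested. Order $1$ is no restriction, and order $2$ is the condition $\zeta_1=0$ of Chaudhuri et al. The degree $k$ may grow with $n$.

### 2.2. Differential privacy

Two datasets in $\mathcal X^n$ are adjacent if they differ in at most one entry.

**Definition 2 (Dwork et al., 2006; Dwork and Roth, 2014)** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(\mathbf X)\in E)\le e^\epsilon\Pr(\mathcal A(\mathbf X')\in E)+\delta$ for all adjacent $\mathbf X,\mathbf X'$ and all measurable $E$.*

Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/e$. We set
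$$\ell=\min\{d,\log(1/\delta)\},\qquad\beta=\frac{\epsilon}{6\ell},$$
so $\ell=d$ under pure privacy.

**Sensitivity.** Following Nissim et al. (2007), a positive function $B$ is a *$\beta$-smooth bound* for $F:\mathcal X^n\to\mathbb R^d$ if, for all adjacent datasets,
$$\|F(\mathbf X)-F(\mathbf X')\|\le B(\mathbf X)\le e^\beta B(\mathbf X').$$
The next lemma combines their method with the device of privately releasing a sensitivity bound (Karwa et al., 2011). It is proved in Appendix A.1.

**Lemma 3** *There is a random vector $Z$, with law depending only on $(d,\epsilon,\delta)$ and with $\|Z\|_{L^2}\le15\sqrt{d\ell}/\epsilon$, such that $F(\mathbf X)+B(\mathbf X)Z$ is $(\epsilon,\delta)$-differentially private whenever $B$ is a $\beta$-smooth bound for $F$.*

## 3. Main results

**Definition 4 (Minimax error)** *Let $\mathcal E_r$ be the infimum of the numbers $\alpha$ with the following property. For every space $\mathcal X$ and every symmetric $h:\mathcal X^k\to\mathbb R^d$ with $\|h\|\le1$, some $(\epsilon,\delta)$-differentially private algorithm satisfies $\Pr(\|\mathcal A(\mathbf X)-\theta\|\le\alpha)\ge0.9$ under every $\mathcal D$ for which $h$ is degenerate of order $r$.*

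Define
$$\Pi_r=\frac{k\sqrt{d\ell}}{n\epsilon}\Big(\sqrt{\frac kn}+\frac{k\ell}{n\epsilon}\Big)^{r-1},\qquad\Psi_r=\min\Big\{1,\ \Big(\frac kn\Big)^{r/2}+\Pi_r\Big\}.$$

**Theorem 5** *Let $1\le r\le k$ and $0\le\delta\le n^{-5}$. There are constants $c_r,c_r'>0$, depending only on $r$, such that*
$$c_r\Psi_r\le\mathcal E_r\le c_r'(\log n)^{3r/2}\,\Psi_r.$$
*For $r=2$, the upper bound improves to*
$$\mathcal E_2=O\bigg(\underbrace{\frac kn}_{\text{non-private error}}+\underbrace{\frac{k^{3/2}\sqrt{d\ell\log n}}{n^{3/2}\epsilon}+\frac{k^2\sqrt d\,\ell^{3/2}}{n^2\epsilon^2}}_{\text{private error}}\bigg).\tag{2}$$
*The upper bounds hold for all $\delta\le1/e$.*

**Remark 6** *When the right side of Eq 2 is at most $1$, its only gap to the lower bound is the factor $\sqrt{\log n}$ in the middle term. For $\delta=0$, the rate is equivalent to $\min\{1,(k/n)^{r/2}+(kd/(n\epsilon))^r\}$. Thus, for fixed $k$ and $\epsilon$, pure privacy rules out consistent estimation once $d\ge n$, whatever the value of $r$. With $\delta=n^{-5}$, the threshold is $d=n^{r+1}$, up to logarithms.*

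## 4. Private estimation for degenerate U statistics

Both algorithms build a statistic $F$ that is close to $U_n$ on typical data and has a small smooth bound in Euclidean norm. Lemma 3 is then applied once, to the whole vector. The smooth bound only has to account for about $\ell/\epsilon$ changed observations. Under composition, each coordinate would have to account for about $\sqrt{d\ell}/\epsilon$, and this difference is the source of the improvement.

### 4.1. Concentration of Hájek projections

Let $\hat h_i$ be the average of $h(X_S)$ over the sets $S$ containing $i$. This is the local Hájek projection of Chaudhuri et al.

**Lemma 7** *Suppose $h$ is degenerate of order $2$, and let $p=\log(200n)$. With probability at least $0.995$, $\max_i\|\hat h_i-U_n\|\le16\sigma_p\sqrt{pk/n}$.*

**Proof** Condition on $X_i$. As in Hoeffding (1963), $\hat h_i-\theta$ is an average, over permutations, of means of $\lfloor(n-1)/(k-1)\rfloor\ge n/(2k)$ i.i.d. terms. Degeneracy makes these terms centered. Applying Eq 1 and then integrating over $X_i$ gives $\|\hat h_i-\theta\|_{L^p}\le2\sigma_p\sqrt{2pk/n}$. By Markov's inequality, with probability at least $1-ne^{-p}$, every $\hat h_i$ is within $8\sigma_p\sqrt{pk/n}$ of $\theta$. So is their average, which is $U_n$. ■

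For higher orders we need a moment bound whose constants do not grow with the degree; see Minsker (2023) for related bounds. The proof is in Appendix A.1.

**Lemma 8** *Let $g$ be a real, centered kernel of degree $k'$ that is degenerate of order $r$, and let $U$ be its U statistic on $n'\ge k'$ observations. For $p\ge2$ and $N=\lfloor n'/k'\rfloor$,*
$$\|U\|_{L^p}\le\min\{1,64p^3/N\}^{r/2}\,\|g\|_{L^p}.$$

### 4.2. Algorithm for degeneracy of order two

Assume $\|h\|\le C$, and let $\mathrm{proj}_\tau$ denote projection onto the ball of radius $\tau$ about $0$. We choose a threshold by the rule of Ullman and Sealfon (2019) and Chaudhuri et al. (2024a). Those papers then modify each subset containing an outlying index. We instead subtract from $U_n$ the part of each centered projection that exceeds the threshold.

**Algorithm 1 CorrectedUStat**$(h,\mathbf X,C,\xi,\epsilon,\delta)$

1. Set $\kappa\leftarrow4Ck/n$, and $a_i\leftarrow\hat h_i-U_n$ for $i\in[n]$.
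2. Let $L$ be the least integer $t\ge0$ such that at most $t$ indices have $\|a_i\|>\xi+\kappa t$.
3. Set $\tau\leftarrow\xi+\kappa L$, and $b_i\leftarrow a_i-\mathrm{proj}_\tau(a_i)$ for $i\in[n]$.
4. Set $F\leftarrow U_n-\frac k{n-k}\sum_ib_i$ and $B\leftarrow\frac k{n-k}\big(2\xi+6\kappa(L+1/\beta)\big)$.
5. Return $F+BZ$, with $Z$ from Lemma 3.

**Theorem 9** *Algorithm 1 is $(\epsilon,\delta)$-differentially private for every $\xi>0$, and uses $O(kd\binom nk)$ operations after evaluating the kernel. Suppose $h$ is degenerate of order $2$. Let $p=\log(200n)$, $\sigma\ge\sigma_p$, and $\xi=16\sigma\sqrt{pk/n}$. Then, with probability at least $0.99$,*
$$\|\mathcal A(\mathbf X)-U_n\|=O\bigg(\frac{k\sqrt{d\ell}}{n\epsilon}\Big(\sigma\sqrt{\frac{k\log n}n}+\frac{Ck\ell}{n\epsilon}\Big)\bigg).$$

**Proof** The operation count is that of computing the $\hat h_i$.

**Privacy.** Let $\mathbf X'$ differ from $\mathbf X$ at index $i$, and mark its quantities with primes. Since $U_n-U_n'=\frac kn(\hat h_i-\hat h_i')$, we have
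$$U_n-U_n'=\frac k{n-k}(a_i-a_i').\tag{3}$$
For $j\ne i$,
$$\|a_j-a_j'\|\le2C\,\frac{k-1}{n-1}+2C\,\frac kn\le\kappa.$$
Hence at most $L+1$ indices have $\|a_j'\|>\xi+\kappa(L+1)$, so $L'\le L+1$. By symmetry, $|L-L'|\le1$ and $|\tau-\tau'|\le\kappa$.

By Eq 3,
$$F-F'=\frac k{n-k}\Big(\mathrm{proj}_\tau(a_i)-\mathrm{proj}_{\tau'}(a_i')-\sum_{j\ne i}(b_j-b_j')\Big).$$
The two projections contribute at most $\tau+\tau'\le2\xi+\kappa(2L+1)$. The sum has at most $L+L'\le2L+1$ nonzero terms. Each has norm at most $2\kappa$, because $a-\mathrm{proj}_\tau(a)$ is $1$-Lipschitz in each of $a$ and $\tau$. Therefore
$$\|F-F'\|\le\frac k{n-k}\big(2\xi+3\kappa(2L+1)\big)\le B.$$
Also $B\le(1+\beta)B'$, so Lemma 3 applies.

**Utility.** On the event of Lemma 7, $L=0$ and every $b_i$ vanishes. Thus $F=U_n$ and $B=O\big(\frac kn(\xi+\frac{Ck\ell}{n\epsilon})\big)$. By Chebyshev's inequality, $\|Z\|=O(\sqrt{d\ell}/\epsilon)$ with probability at least $0.995$. ■

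**Remark 10** *The choice $\sigma=2C$ is always valid. In the setting of Chaudhuri et al. (2024a, Theorem 17), $d=1$, $\delta=0$, and the kernel is sub-Gaussian with proxy $K\zeta_k$. Given $\zeta_k$, or their private estimate of it, we may take $\sigma=O(\sqrt{K\zeta_k\log n})$. The two private terms of that theorem then shrink by factors $1/\epsilon$ and $(\log n)/\epsilon$. This dependence on $\epsilon$ was already obtained for scalars by Chaudhuri et al. (2024b). What is new in Theorem 9 is the dependence on $d$ and $\delta$.*

### 4.3. Algorithm for any order of degeneracy

We now drop the boundedness assumption. Fix $p\ge2$, let $m=\lceil p/\beta\rceil$, and assume $8mk\le n$.

The algorithm uses a game in which one player deletes observations to lower the U statistic and the other deletes observations to raise it. Deletion-based sequences that interlace on adjacent datasets appear in Chen and Zhou (2013), Fang et al. (2022), and Linder et al. (2025). To make our game a linear program, we relax deletions in the style of Sherali and Adams (1990).

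**Definition 11** *For an integer $t\ge0$, let $K_t$ be the set of vectors $(y_S)_{S\in\mathcal I_{n,k}}$ for which there are numbers $(z_J)_{J\subseteq[n],|J|\le k}$ and, for each $S$, a random subset $T_S\subseteq S$, such that*
$$y_S=\Pr(T_S=\emptyset),\qquad\Pr(J\subseteq T_S)=z_J\ \ (J\subseteq S),\qquad\sum_{|J|=j}z_J\le\binom tj\ \ (1\le j\le k).$$

The sets $K_t$ increase with $t$ and contain the all-ones vector. Each is a projection of a polytope with $O(2^k\binom nk)$ variables and constraints. Since $1-y_S\le\sum_{i\in S}z_{\{i\}}$, the average of $1-y_S$ over $S$ is at most $tk/n$.

For a real kernel $g$ and integers $a,b\ge0$ with $a+b=4m$, define
$$\mathrm{Avg}_{\mathbf X}(y)=\frac{\sum_Sy_S\,g(X_S)}{\sum_Sy_S},\qquad V_{a,b}(\mathbf X)=\min_{y\in K_a}\max_{\tilde y\in K_b}\mathrm{Avg}_{\mathbf X}(y\tilde y),$$
where the product is entrywise. The denominators are positive, because the average of $y_S\tilde y_S$ is at least $1-4mk/n\ge1/2$. Either player may choose the all-ones vector, so
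$$\min_{y\in K_{4m}}\mathrm{Avg}_{\mathbf X}(y)\le V_{a,b}(\mathbf X)\le\max_{y\in K_{4m}}\mathrm{Avg}_{\mathbf X}(y).\tag{4}$$

**Lemma 12** *If $a+b+1=4m$ and $\mathbf X,\mathbf X'$ are adjacent, then $V_{a+1,b}(\mathbf X')\le V_{a,b+1}(\mathbf X)$.*

**Proof** Suppose the datasets agree outside index $i$, and put $y_S^-=y_S\mathbb 1(i\notin S)$. If $y\in K_t$, then $y^-\in K_{t+1}$. Indeed, add $i$ to $T_S$ whenever $i\in S$. This replaces $z_J$ by $z_{J\setminus\{i\}}$, whose sum over $|J|=j$ is at most $\binom tj+\binom t{j-1}=\binom{t+1}j$.

Let $y\in K_a$ attain $V_{a,b+1}(\mathbf X)$. For every $\tilde y\in K_b$, the vector $y^-\tilde y=y\tilde y^-$ vanishes on sets containing $i$. Hence
$$\mathrm{Avg}_{\mathbf X'}(y^-\tilde y)=\mathrm{Avg}_{\mathbf X}(y\tilde y^-)\le V_{a,b+1}(\mathbf X).$$
Since $y^-\in K_{a+1}$, the claim follows. ■

We play the game in each coordinate after a random rotation, a step also used by Levy et al. (2021). We then average over budgets, much as Brown et al. (2023) average over outlier thresholds.

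Let $[x]_R$ be the result of projecting $x$ onto $[-R,R]$ and rounding up to a multiple of $R2^{-\lceil2p\rceil}$. This map is nondecreasing, and its rounding error is at most $Re^{-p}$.

**Algorithm 2 DeletionGame**$(h,\mathbf X,R,p,\epsilon,\delta)$

1. Draw a uniformly random orthogonal matrix $Q$, with rows $q_1,\dots,q_d$.
2. For each integer $s$ with $|s|\le2m$, let $v_s\in\mathbb R^d$ have $i$th coordinate $[V_{2m-s,2m+s}(\mathbf X)]_R$, computed for $g=\langle q_i,h\rangle$.
3. Set all coordinates of $v_s$ to $R$ for $s>2m$, and to $-R$ for $s<-2m$.
4. Set $F\leftarrow\frac1m\sum_{s=1}^mv_s$ and $B\leftarrow\frac1m\max_{t\in\mathbb Z_{\ge0}}e^{-\beta t}\|v_{m+1+t}-v_{-t}\|$.
5. Return $Q^\top(F+BZ)$, with $Z$ from Lemma 3.

**Theorem 13** *Suppose $8mk\le n$. Algorithm 2 is $(\epsilon,\delta)$-differentially private for every kernel. It solves $O(dmp)$ linear programs of size polynomial in $\binom nk$. If $\|\theta\|\le R$, the kernel is degenerate of order $r$, and $p\ge\log(400dn^r)$, then with probability at least $0.99$,*
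$$\|\mathcal A(\mathbf X)-\theta\|\le\|U_n-\theta\|+(cp^{3/2})^r\sigma_p\Pi_r+c\,dRe^{-p},$$
*where $c$ is a universal constant.*

The algorithm is not given $\sigma_p$, and needs only an upper bound on $r$, in order to choose $p$.

**Proof** We have $V_{a,b}\le x$ exactly when some $y\in K_a$ satisfies $\max_{\tilde y\in K_b}\sum_Sy_S\tilde y_S(g(X_S)-x)\le0$. Dualizing the inner program makes this a linear feasibility problem. Its size is polynomial in $\binom nk$, since $2^k\le\binom nk$. Bisection finds each rounded value with $O(p)$ such problems.

**Privacy.** Fix $Q$, and mark quantities for an adjacent dataset with primes. Lemma 12 and step 3 give the coordinatewise inequalities
$$v_{s-1}\le v_s'\le v_{s+1}\qquad(s\in\mathbb Z).$$
Taking equal datasets shows that $v_s$ is nondecreasing in $s$. Summing over $s=1,\dots,m$ gives
$$-\frac{v_m-v_0}m\le F'-F\le\frac{v_{m+1}-v_1}m,$$
so $\|F-F'\|\le\|v_{m+1}-v_0\|/m\le B$. Moreover, $0\le v'_{m+1+t}-v'_{-t}\le v_{m+2+t}-v_{-t-1}$, which gives $B'\le e^\beta B$. Lemma 3 applies.

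**Utility.** Set
$$\gamma=\min\{1,128p^3k/n\}^{1/2},\qquad\eta=4mk/n,\qquad\lambda=e\,\sigma_p\sqrt{p/d}.$$
A uniform unit vector $q$ satisfies $\|\langle q,x\rangle\|_{L^p}\le\sqrt{p/d}\,\|x\|$. Thus, for each row $q$ of $Q$, the kernel $\bar g=\langle q,h-\theta\rangle$ has $L^p$ norm at most $\lambda/e$, jointly over $Q$ and the data.

For $|J|<r$, let $\hat g_J$ be the average of $\bar g(X_S)$ over $S\supseteq J$. For $|J|=r$, let it be the average of $|\bar g(X_S)|$. If $|J|=j<r$, then given $Q$ and $X_J$, the variable $\hat g_J$ is a centered U statistic of degree $k-j$ on $n-j$ observations, degenerate of order $r-j$. Since $\lfloor(n-j)/(k-j)\rfloor\ge n/(2k)$, Lemma 8 yields $\|\hat g_J\|_{L^p}\le\gamma^{r-j}\lambda/e$. The triangle inequality gives the same bound for $j=r$. By Markov's inequality, with probability at least $1-2dn^re^{-p}\ge0.995$,
$$|\hat g_J|\le\lambda\gamma^{r-|J|}\qquad\text{for every row of $Q$ and all }|J|\le r.\tag{5}$$

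Assume Eq 5, and let $y\in K_{4m}$. Bonferroni's inequalities for $T_S$ give
$$\Big|y_S-\sum_{J\subseteq S,\ |J|<r}(-1)^{|J|}z_J\Big|\le\sum_{J\subseteq S,\ |J|=r}z_J.$$
A set of size $j$ lies in at most a $(k/n)^j$ fraction of the sets $S$, and $\sum_{|J|=j}z_J\le(4m)^j$. Hence $D:=\binom nk^{-1}\sum_S(y_S-1)\bar g(X_S)$ satisfies
$$|D|\le\lambda\sum_{j=1}^r\eta^j\gamma^{r-j}\le\lambda\eta(\gamma+\eta)^{r-1}.$$
Let $\bar y\ge1-\eta\ge1/2$ be the average of the $y_S$. Then
$$|\mathrm{Avg}_{\mathbf X}(y)-\langle q,U_n\rangle|=\frac{|D+(1-\bar y)\hat g_\emptyset|}{\bar y}\le\Delta:=4\lambda\eta(\gamma+\eta)^{r-1}.$$
By Eq 4, every game value is within $\Delta$ of $\langle q,U_n\rangle$. Projection onto $[-R,R]$ is $1$-Lipschitz and fixes $\langle q,\theta\rangle$. It follows that
$$\|F-Q\theta\|\le\|U_n-\theta\|+\sqrt d\,(\Delta+Re^{-p}),\qquad B\le\frac{2\sqrt d}m(\Delta+Re^{-p}).$$
In the bound on $B$, the terms with $t<m$ involve only indices $|s|\le2m$. For $t\ge m$ we used $e^{-\beta t}\le e^{-p}$.

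With probability at least $0.995$, $\|Z\|=O(\sqrt{d\ell}/\epsilon)$. Since $6\ell/\epsilon\le m\le12p\ell/\epsilon$, we then have
$$\eta\Big(1+\frac{2\|Z\|}m\Big)=O\Big(\frac{pk\sqrt{d\ell}}{n\epsilon}\Big),\qquad\frac{\|Z\|}m=O(\sqrt d),\qquad\gamma+\eta\le48p^{3/2}\Big(\sqrt{\frac kn}+\frac{k\ell}{n\epsilon}\Big).$$
Substituting into $\|F-Q\theta\|+B\|Z\|$ proves the theorem. ■

**Proof [Upper bounds in Theorem 5]** Lemma 8 with $p=2$, summed over coordinates, gives $\|U_n-\theta\|_{L^2}=O_r((k/n)^{r/2})$. Chebyshev's inequality and Theorem 9 with $C=1$ and $\sigma=2$ give Eq 2.

For general $r$, take $R=1$ and $p=(2r+1)\log n+6$. If $\Pi_r\ge(96p)^{-r}$, the estimate $0$ meets the claimed bound. Otherwise, $\Pi_r\ge(k\ell/(n\epsilon))^r$ implies $8mk\le n$, and $\Pi_r\ge\sqrt d\,n^{-(r+1)/2}$ implies $d\le n^{r+1}$. Theorem 13 therefore applies, with $\sigma_p\le2$ and $de^{-p}\le n^{-r}$. ■

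## 5. Applications

In both examples, $k$ and $\epsilon$ are treated as constants and $\delta=n^{-5}$. Given $d$ scalar kernels bounded by $1$, we use $h=(h_1,\dots,h_d)/\sqrt d$. Euclidean error is then root-mean-square error across the $d$ statistics.

### 5.1. Multilayer geometric graphs

Suppose each individual has a position in each of $d$ layers. In each layer, positions are uniform on an unknown sphere, and individuals within a given distance are joined. One individual's positions may be arbitrarily dependent across layers.

Let $h_j$ indicate that three individuals form a triangle in layer $j$. Rotational invariance makes $h$ degenerate of order $2$. Algorithm 1 estimates all $d$ triangle densities with error $O(1/n+\sqrt d\log n/n^{3/2})$, while protecting each individual in all layers at once. For $d=n^2$ this is $O(n^{-1/2}\log n)$, where the two earlier bounds in Section 1 are trivial.

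### 5.2. Goodness-of-fit statistics

For records with $d$ attributes, let $h_j$ be the Cramér–von Mises kernel comparing the $j$th marginal with a specified distribution. Under the global null, $h$ is degenerate of order $2$. If $d\log^2n=o(n)$, Algorithm 1 releases the $d$ statistics with private error $o(1/n)$, which is below the scale of their null fluctuations. Algorithm 2 needs no prior knowledge of whether the null holds. The same run satisfies Theorem 13 with $r=2$ under the null and with $r=1$ under any alternative.

## 6. Discussion

Each additional order of degeneracy multiplies the private error by about $\sqrt{k/n}+k\ell/(n\epsilon)$. This factor grows with the dimension only until $d$ reaches $\log(1/\delta)$. That explains the gap between pure and approximate privacy, and also the loss from treating coordinates separately.

Several questions remain. We do not know whether the factor $\sqrt{\log n}$ in Eq 2 is needed in all dimensions, and we have not optimized the logarithms for other orders. The lower bound assumes $\delta\le n^{-5}$ and is a worst case over kernels, so a particular kernel may be easier. Finally, both algorithms evaluate the kernel on every subset, which is expensive for large $k$.

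## Appendix A.1. Auxiliary results

**Proof [Proof of Lemma 3]** Suppose first that $\ell=d$. Let $a=8d/\epsilon$, and give $Z$ density proportional to $(1+\|z\|/a)^{-(2d+2)}$. Then $\|Z\|/a$ has the beta prime distribution with parameters $(d,d+2)$, whose second moment is $1$. A shift of norm at most $1$ changes the log density by at most $(2d+2)/a\le\epsilon/2$. A dilation by $e^s$ with $|s|\le\beta$ changes it by at most $(d+2)\beta\le\epsilon/2$. The release is therefore $\epsilon$-differentially private.

Now suppose $\ell=\log(1/\delta)<d$. Let $Z=4e^{1+W}\sqrt\ell\,G/\epsilon$, where $W$ is Laplace with scale $1/(3\ell)$ and $G$ is an independent standard Gaussian vector. The moment bound follows from $\mathbb Ee^{2W}\le9/5$.

Since $\log B$ has sensitivity $\beta$, the quantity $\hat B=Be^{1+W}$ is $(\epsilon/2)$-differentially private. Also $\Pr(\hat B<B)=e^{-3\ell}/2\le\delta/2$. We use the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1): for $\epsilon'<1$, noise of standard deviation exceeding $b\sqrt{2\log(1.25/\delta')}/\epsilon'$ makes two vectors at distance at most $b$ $(\epsilon',\delta')$-indistinguishable. So, for each fixed value $\hat B\ge B(\mathbf X)$, the conditional outputs on $\mathbf X$ and $\mathbf X'$ are $(\epsilon/2,\delta/2)$-indistinguishable. Integrating over these values gives
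$$\Pr(\mathcal A(\mathbf X)\in E)\le\frac\delta2+\frac\delta2+e^{\epsilon/2}e^{\epsilon/2}\Pr(\mathcal A(\mathbf X')\in E).$$
■

**Proof [Proof of Lemma 8]** We combine a complex contraction with the maximum principle, a strategy used on the Hamming cube by Eskenazis and Ivanisvili (2020). The bound $\|U\|_{L^p}\le\|g\|_{L^p}$ is immediate, so assume $z_0:=\sqrt N/(8p^{3/2})>1$. For complex $z$ and complex-valued $f$, define
$$A_zf(x_1,\dots,x_N)=\mathbb Ef+\frac zN\sum_{i=1}^N\big(f(x_i)-\mathbb Ef\big).$$
We claim that $A_z:L^p(\mathcal D)\to L^p(\mathcal D^N)$ is a contraction when $|z|\le z_0$.

If $\mathbb Ef=0$, this follows from Eq 1. Otherwise, rescale so that $f=1+u$ with $\mathbb Eu=0$, and write $A_zf=1+Y$. By Eq 1, $\|Y\|_{L^s}\le\|u\|_{L^s}/(4p)$ for $s\in\{2,p\}$. Let $\varphi(w)=|1+w|^p-1-p\,\mathrm{Re}\,w$. Then
$$\tfrac12|w|^2+|w/2|^p\le\varphi(w)\le\tfrac e2\big(|pw|^2+|pw|^p\big).\tag{A.6}$$
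For the lower bound, Bernoulli's inequality applied to $(1+2\,\mathrm{Re}\,w+|w|^2)^{p/2}$ gives $\varphi(w)\ge|w|^2$. Clarkson's inequality $1+|1+w|^p\ge2|1+w/2|^p+2|w/2|^p$, together with $\varphi(w/2)\ge0$, gives $\varphi(w)\ge2|w/2|^p$. Average these two bounds. For the upper bound, Taylor's theorem gives $\varphi(w)\le\frac12p^2|w|^2(1+|w|)^{p-2}$, and $(1+|w|)^{p-2}\le e\max\{1,|pw|\}^{p-2}$.

By Eq A.6,
$$\mathbb E\varphi(Y)\le\tfrac e2\big(\mathbb E|u|^2/16+4^{-p}\,\mathbb E|u|^p\big)\le\mathbb E\varphi(u).$$
Since $Y$ and $u$ are centered, this proves the claim.

Apply $A_z$ to each argument of $g$ in turn. By Fubini's theorem, $\Phi(z)=A_z^{\otimes k'}g$ has $L^p$ norm at most $\|g\|_{L^p}$ for $|z|\le z_0$. It is a polynomial in $z$. Every term in the coefficient of $z^j$ integrates out $k'-j$ arguments of $g$, so this coefficient vanishes for $j<r$. The maximum principle for the $L^p$-valued polynomial $\Phi(z)/z^r$ gives $\|\Phi(1)\|_{L^p}\le z_0^{-r}\|g\|_{L^p}$.

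Finally, $\Phi(1)$ averages $g$ over all tuples with one observation from each of $k'$ disjoint blocks of size $N$. Its average over permutations of the sample is $U$, so the triangle inequality completes the proof. ■

## Appendix A.2. Proof of the lower bound in Theorem 5

We first reduce to kernels of degree $r$. We then construct a kernel whose samples reveal nothing beyond their labels and kernel values, and apply it to four families of distributions.

### A.2.1. Two reductions

**Lemma A.1** *Let $\alpha_0>\mathcal E_r$. There are an integer $n'$ with $n/k\le n'\le\min\{5n,11rn/k\}$ and a number $\alpha=O_r(\alpha_0)$ with the following property. Every symmetric kernel $g$ of degree $r$ with $\|g\|\le1$ has an $(\epsilon,\delta)$-differentially private estimator, on $n'$ observations, whose error is at most $\alpha$ with probability at least $0.8$ whenever $g$ is degenerate of order $r$.*

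**Proof** If $k<2r$, take $n'=n$, and apply Definition 4 to the kernel that averages $g$ over the $r$-subsets of its $k$ arguments.

Suppose $k\ge2r$. Add a symbol $\bot$ to the sample space. Each observation is *active*, meaning drawn from the original distribution, with probability $1/k$, and equals $\bot$ otherwise. Let $M\sim\mathrm{Bin}(k,1/k)$ count the active arguments among $k$. Let $L_r,\dots,L_{2r-1}$ be the Lagrange basis polynomials for the nodes $r,\dots,2r-1$. Define
$$\psi(j)=\frac{\mathbb EL_j(M)}{\Pr(M=j)}\quad(r\le j\le2r-1),\qquad\psi(j)=0\quad\text{otherwise}.$$
On these nodes $\Pr(M=j)\ge j^{-j}/4$, and the moments of $M$ are bounded uniformly in $k$. Hence $|\psi|=O_r(1)$.

By interpolation, $\mathbb E[(\psi(M)-1)P(M)]=0$ for every polynomial $P$ of degree less than $r$. Take $P(M)=\binom Mj$ and use symmetry. This shows that $\psi(M)-1$ is orthogonal to every product of fewer than $r$ activity indicators. Therefore $\mathbb E[\psi(M)\mid X_1,\dots,X_{r-1}]=1$.

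Let $h$ be $\psi(M)$ times the average of $g$ over the $r$-subsets of active arguments, with $h=0$ if $M<r$. Given all activity indicators and $X_1,\dots,X_{r-1}$, each such value of $g$ has mean $\theta=\mathbb Eg$. So $h$ has mean $\theta$, is degenerate of order $r$, and is bounded by $O_r(1)$. After rescaling, Definition 4 supplies an estimator for $h$.

Take $n'=\lceil10n/k\rceil$. Draw $n$ activity indicators, place the observations in order in the active positions, and run that estimator. Return $0$ if more than $n'$ positions are active, which has probability at most $0.1$. Each observation is used at most once, so privacy is preserved. ■

For the rest of the appendix, we write $n$ for $n'$. Then $\delta\le(n/5)^{-5}$, and it suffices to prove
$$\alpha=\Omega_r\bigg(\min\Big\{1,\ n^{-r/2}+\frac{\sqrt{d\ell}}{n\epsilon}\Big(\frac1{\sqrt n}+\frac\ell{n\epsilon}\Big)^{r-1}\Big\}\bigg).\tag{A.7}$$

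Let $\Lambda$ be a finite set of labels. A *pattern* is a symmetric function $w:\Lambda^r\to\mathbb R^d$. For $a\in\Lambda^n$, the *visible values* of $w$ are its values on $\{a_1,\dots,a_n\}^r$. Put $t=\ell/(4\epsilon)$.

**Lemma A.2** *For every finite $\Lambda$, there is a randomized map $\mathcal M(a,w)$ with these properties.*

*(i) If $\|w\|\le1$, $w$ is degenerate of order $r$ under a distribution $\mu$, and $a\sim\mu^n$, then $\|\mathcal M(a,w)-\mathbb E_\mu w\|\le\alpha$ with probability at least $0.8$.*

*(ii) For fixed $a$, the law of $\mathcal M(a,w)$ depends only on the visible values.*

*(iii) Let $I\subseteq[n]$ with $|I|\ge n-t$. If $a_i=a_i'$ for $i\in I$ and $w=w'$ on $\{a_i:i\in I\}^r$, then for all measurable $E$,*
$$\Pr(\mathcal M(a,w)\in E)\le e^{\ell/4}\big(\Pr(\mathcal M(a',w')\in E)+n\delta\big).\tag{A.8}$$

**Proof** We use additive secret sharing. A record consists of a label $b$ and a share in $(\mathbb R/4\mathbb Z)^d$ for each $r$-multiset of labels containing $b$. Define a kernel $g$ on $r$ records as follows. Form their multiset $A$ of labels, and add the shares for $A$ held by the distinct records. Represent the sum in $[-2,2)^d$ and project it onto the unit ball. This kernel is symmetric and does not depend on $w$.

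Given $w$, choose shares independently for each multiset $A$, uniformly subject to the shares of its distinct labels summing to $w(A)$ modulo $4$. This defines one record $x_b$ for each label $b$. Let $\mathcal M(a,w)$ be the estimator of Lemma A.1 for $g$, run on $(x_{a_1},\dots,x_{a_n})$.

If $\|w\|\le1$, then $g(x_{b_1},\dots,x_{b_r})=w(b_1,\dots,b_r)$. Conditioning on the shares proves (i).

Any proper subcollection of the shares for $A$ is independent and uniform. Thus, for $\Lambda'\subseteq\Lambda$, the law of $(x_b)_{b\in\Lambda'}$ depends only on the restriction of $w$ to $(\Lambda')^r$. This proves (ii). It also lets us couple the two datasets in (iii) so that they agree on $I$. Applying Definition 2 at most $\min\{t,n\}$ times gives Eq A.8. ■

### A.2.2. The non-private term and the packing term

**Sampling error.** Let labels $(j,s)$ be uniform on $[100n^2]\times\{\pm1\}$. For each $r$-multiset $A$ of $[100n^2]$, draw $\xi_A$ independently with density $f(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. For $|\vartheta|\le\frac12$, use the scalar pattern
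$$w=\vartheta+s_1\cdots s_r\,\xi_{\{j_1,\dots,j_r\}},$$
placed in the first coordinate. It is bounded by $1$, and the signs make it degenerate of order $r$ with mean $\vartheta$.

With probability at least $0.99$, the sampled $j_i$ are distinct. Given such labels, the visible values are at most $n^r$ independent draws from $f(\cdot-\vartheta)$. We have $\|\sqrt{f(\cdot-\vartheta)}-\sqrt f\|_2\le|\vartheta|\,\|(\sqrt f)'\|_2=\pi|\vartheta|$, and squared Hellinger distance is subadditive over products. So the output laws for $\vartheta=0$ and $\vartheta=n^{-r/2}/10$ are within total variation $0.01+\pi/10<0.6$. Lemma A.2(i) now forces
$$\alpha\ge n^{-r/2}/20.\tag{A.9}$$

This proves Eq A.7 for $n=O_r(1)$. We may therefore assume that $n$ exceeds a large constant depending on $r$. Below, $o(\cdot)$ refers to $n\to\infty$, uniformly in $d,\epsilon,\delta$. In particular, $e^{\ell/4}n\delta\le n\delta^{3/4}=o(1)$.

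**Packing.** This step follows the volume argument of Hardt and Talwar (2010). Let
$$\eta=\min\Big\{\frac12,\frac\ell{40n\epsilon}\Big\},\qquad\chi(b)=1-b/\eta.$$
For $b\sim\mathrm{Bernoulli}(\eta)$, we have $\mathbb E\chi(b)=0$, $|\chi|\le1/\eta$, and $\chi(0)=1$. By Markov's inequality, $n$ such bits contain at most $t$ ones with probability at least $0.9$.

Use these bits as labels. For $\|\theta\|\le\eta^r/2$, the pattern $w=\theta\big(1-\prod_{i=1}^r\chi(b_i)\big)$ is bounded by $1$ and is degenerate of order $r$ with mean $\theta$. If every sampled label is $0$, its only visible value is $0$. The output then has a law $P_0$ that does not depend on $\theta$.

By Lemma A.2(i) and (iii), $P_0$ gives mass at least $(0.7-o(1))e^{-\ell/4}\ge0.6e^{-d/4}$ to the ball of radius $\alpha$ about each such $\theta$. Averaging over $\theta$ uniform in its ball gives $(2\alpha/\eta^r)^d\ge0.6e^{-d/4}$. Hence
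$$\alpha\ge\eta^r/5.\tag{A.10}$$

If $\eta=1/2$ or $d\le32r\ell$, Eqs A.9 and A.10 imply Eq A.7, because $x(x+y)^{r-1}\le2^r(x^r+y^r)$ for $x,y\ge0$.

### A.2.3. The high-dimensional terms

It remains to treat the case
$$d>32r\ell,\qquad\ell=\log(1/\delta)\ge5\log(n/5),\qquad\eta=\frac\ell{40n\epsilon}.$$
Let $N=\lceil1/\eta\rceil\le2/\eta\le80n$ and $\nu=1/(6\sqrt d)$. We use the standard fact that a standard Gaussian vector $G\in\mathbb R^d$ satisfies each of $\|G\|\ge\sqrt d/2$ and $\|G\|\le2\sqrt d$ with probability at least $1-e^{-d/4}$.

Each label will include a *type* $u$, uniform on $[N]$. Call a sample *balanced* if no type occurs more than $t=10n\eta$ times. By a Chernoff bound, this fails with probability at most $N(e/10)^t\le Ne^{-\ell/4}=o(1)$.

The next lemma is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015); see Peter et al. (2023) for related bounds on clustered data. The idea of repeating types to gain a factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman (2016).

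**Lemma A.3** *Let $\theta\sim\mathcal N(0,\nu^2I_d)$ and $\omega_1,\dots,\omega_N\sim\mathcal N(0,\sigma^2I_d)$ be independent. Put $y_u=\theta+\omega_u-\bar\omega$, where $\bar\omega$ is the average of the $\omega_u$. Let $\mathcal T$ be a randomized map satisfying $\Pr(\mathcal T(y)\in E)\le e^{\ell/4}(\Pr(\mathcal T(y')\in E)+n\delta)$ whenever $y,y'$ differ in one entry. Then, except with probability $o(e^{-\ell/4})$,*
$$\|\mathcal T(y)-\theta\|\ge\rho(\sigma):=\min\Big\{\frac{d\sigma}{16N\sqrt{2\ell}},\frac1{288}\Big\}.$$

**Proof** We have $\bar y=\theta$. Up to a constant, the negative log density of $y$ is
$$\frac1{2\sigma^2}\sum_u\|y_u-\bar y\|^2+\frac{\|\bar y\|^2}{2\nu^2}.$$
Its Hessian in $y_u$ is $(H/N)^2I_d$, where $H^2=N(N-1)/\sigma^2+1/\nu^2$. Consider the normalized gradient
$$G_u=\frac NH\Big(\frac{y_u-\theta}{\sigma^2}+\frac\theta{N\nu^2}\Big).$$
It is a standard Gaussian vector independent of $(y_v)_{v\ne u}$. The vector $\theta_u=\theta-G_u/H$ has zero derivative in $y_u$, so it depends only on $(y_v)_{v\ne u}$. Also
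$$\frac1N\sum_uG_u=\frac\theta{\nu^2H}.\tag{A.11}$$

If $y_u$ is replaced by $0$ in the input to $\mathcal T$, then the output and $\theta_u$ are jointly independent of $G_u$. In that case the inequality
$$\langle\mathcal T-\theta_u,G_u\rangle\le\sqrt{2\ell}\,\|\mathcal T-\theta_u\|\tag{A.12}$$
fails with probability at most $e^{-\ell}$. Apply the hypothesis on $\mathcal T$ for each fixed $y$, and then integrate. For the true input, Eq A.12 fails with probability at most $e^{\ell/4}(e^{-\ell}+n\delta)\le2ne^{-3\ell/4}$.

Consider the event that $\|\theta\|\le2\nu\sqrt d$ and that, for all $u$, both Eq A.12 and $\|G_u\|\ge\sqrt d/2$ hold. It fails with probability at most $4Nne^{-3\ell/4}$. This is $o(e^{-\ell/4})$, since $Nn\le80n^2$ and $e^{-\ell/2}\le(n/5)^{-5/2}$.

On this event, put $x=\mathcal T(y)-\theta$, so that $\mathcal T-\theta_u=x+G_u/H$. Since $\|G_u\|\ge\sqrt d/2\ge2\sqrt{2\ell}$, Eq A.12 gives
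$$\langle x,G_u\rangle\le\sqrt{2\ell}\,\|x\|+\frac{\sqrt{2\ell}\,\|G_u\|-\|G_u\|^2}H\le\sqrt{2\ell}\,\|x\|-\frac d{8H}.$$
Average over $u$, and use Eq A.11 and $H\le N/\sigma+1/\nu$:
$$\frac d8\le\|x\|\Big(\sqrt{2\ell}\,H+\frac{2\sqrt d}\nu\Big)\le\|x\|\Big(\frac{N\sqrt{2\ell}}\sigma+18d\Big).$$
This implies the claim. ■

We apply the lemma to two patterns.

**Rare labels.** Let labels be $(u,b)$, with $b\sim\mathrm{Bernoulli}(\eta)$ independent of $u$. Draw $y$ as in Lemma A.3 with $\sigma=\nu\eta^{r-1}$, and set
$$w=\bar y+\frac1r\sum_{i=1}^r(y_{u_i}-\bar y)\prod_{l\ne i}\chi(b_l).$$
Integrating out any one label kills every summand, so $w$ is degenerate of order $r$ with mean $\bar y=\theta$. With probability $1-o(1)$, we have $\|\theta\|\le1/3$ and $\|\omega_u\|\le\eta^{r-1}/3$ for all $u$, and then $\|w\|\le1$.

Thus, with probability at least $0.7-o(1)$, the estimate is $\alpha$-accurate, the sample is balanced, and at most $t$ sampled bits equal $1$. Let $a^0$ be the sample with all bits set to $0$. By Eq A.8,
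$$\Pr\big(a^0\text{ is balanced and }\|\mathcal M(a^0,w)-\theta\|\le\alpha\big)\ge e^{-\ell/4}/2.$$
The visible values at $a^0$ have the form $\frac1r\sum_iy_{u_i}$. Changing $y_u$ therefore affects only values involving a label of type $u$. For each balanced $a^0$, Lemma A.2(iii) shows that $\mathcal T(y)=\mathcal M(a^0,w)$ satisfies the hypothesis of Lemma A.3. We conclude that
$$\alpha\ge\rho(\nu\eta^{r-1}).\tag{A.13}$$

**Random signs.** Let labels $(u,j,s)$ be uniform on $[N]\times[100n^2]\times\{\pm1\}$. Draw $\theta$ and vectors $\xi_{u,A}$ independently from $\mathcal N(0,\nu^2I_d)$, where $A$ ranges over the $(r-1)$-multisets of $[100n^2]$. With $\bar\xi_A=\frac1N\sum_u\xi_{u,A}$ and $A_i=\{j_l:l\ne i\}$, set
$$w=\theta+\frac1r\sum_{i=1}^r(\xi_{u_i,A_i}-\bar\xi_{A_i})\prod_{l\ne i}s_l.$$
Integrating out label $i$ kills the $i$th summand by centering, and kills the others through the sign $s_i$. So $w$ is degenerate of order $r$ with mean $\theta$. There are $O_r(n^{2r-1})$ Gaussian vectors and $d>32r\ell$. With probability $1-o(1)$, all of them have norm at most $1/3$, and then $\|w\|\le1$.

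Condition on a balanced sample with distinct $j_i$. Let $\mathcal F$ be the family of $(r-1)$-multisets of the sampled $j_i$, so $|\mathcal F|\le n^{r-1}$. For $A\in\mathcal F$, let $s_A$ be the product of the corresponding signs, with multiplicity, and put
$$Y_{u,A}=\theta+s_A(\xi_{u,A}-\bar\xi_A),\qquad\omega_u=\frac1{|\mathcal F|}\sum_{A\in\mathcal F}s_A\xi_{u,A}.$$
The visible values have the form $\frac1r\sum_iY_{u_i,A_i}$. The row means of $Y$ are $y_u=\theta+\omega_u-\bar\omega$. They have the law in Lemma A.3, with $\sigma=\nu/\sqrt{|\mathcal F|}$.

The residuals $Y_{u,A}-y_u$ are functions of the vectors $s_A\xi_{v,A}-\omega_v$. A Gaussian sample mean is independent of the deviations from it, so the residuals are independent of $(\theta,y)$. Condition on them as well. By Lemma A.2(ii), the output is now a randomized function of $y$. Changing $y_u$ affects only visible values involving a label of type $u$, so Lemma A.2(iii) verifies the hypothesis of Lemma A.3.

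With probability at least $0.79-o(1)$, the estimate is $\alpha$-accurate and the sample is balanced with distinct $j_i$. Lemma A.3 therefore gives
$$\alpha\ge\rho\big(\nu n^{-(r-1)/2}\big).\tag{A.14}$$

Finally, $N\le80n\epsilon/\ell$ implies $\rho(\nu x)=\Omega\big(\min\{1,x\sqrt{d\ell}/(n\epsilon)\}\big)$. Eqs A.9, A.13 and A.14 together give Eq A.7, which completes the proof of Theorem 5. ■
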